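# Model Averaging of Marginal Optimal Portfolios with Multiple Assets: A Threshold for Efficiency in Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Li, Linton and Lu (2016) approximate the optimal dynamic portfolio by averaging the portfolios that are optimal given one conditioning variable at a time. Each variable receives one signed weight, shared by all assets. We study when this approximation becomes exact as the number of variables grows, the variables being noisy linear measurements of $d$ latent factors with loadings that fill an open set. For mean-variance choice with a constant risk matrix, Gaussian factors and Gaussian errors, we compute the limiting loss and, for $d\ge2$, find a threshold in the number of risky assets. Among polynomial optimal policies of a given degree at least two, almost every one is recovered up to the threshold and almost none beyond it. The threshold equals $d$ for $2\le d\le5$ and is of order $d^2$ in general. We also find the exact worst-case share of the gain from market timing that averaging retains, which is $8(d+2)/(d+4)^2$ for quadratic policies. The limit on the number of assets disappears if the error densities vary in every direction, however slightly, around a common positive density. For analytic concave utility, bounded returns, interior optima and light-tailed factors, averaging then recovers the optimal portfolio of any number of assets under a generic coprimality condition, which cannot simply be dropped. In that setting a sample-split kernel estimator attains the optimal utility for geometrically mixing data.

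## 1 Introduction

An investor who times the market must decide how portfolio weights should respond to conditioning variables. Brandt (1999) estimates this response nonparametrically from the conditional Euler equations, which is practical only with very few variables. Aït-Sahalia and Brandt (2001) reduce the variables to one linear index. Chen, Li, Linton and Lu (2016) take another route, based on the model averaging of marginal regressions in Li, Linton and Lu (2015). They solve the portfolio problem for each variable separately and combine the solutions with scalar weights that sum to one.

Their theory concerns the estimation of the best such combination. It does not say how far that combination is from the optimal portfolio. There are two reasons to expect a gap. The combination is additive, so it seems unable to express interactions. Moreover, one weight per variable must serve all assets at once. The second difficulty has no counterpart in scalar forecasting, and it is the subject of this paper. We study it in a factor model, the standard description of a large panel of financial predictors (Ludvigson and Ng, 2007).

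We first solve the Gaussian mean-variance case. The limiting loss is the squared length of the projection of the optimal policy on a space of polynomial relations among its own Hermite components. This formula yields a zero-one law in the number of assets and a sharp worst-case bound. We then treat general utility functions and factor laws. When the errors differ in shape as well as in scale, scalar weights generically recover the optimal portfolio of arbitrarily many assets.

The closest earlier work either estimates the factors or takes the averaged predictor as its target. Chan, Stock and Watson (1999) combine scalar forecasts that follow a linear factor model. Chen, Li, Linton and Lu (2018) average marginal regressions after screening or after extracting principal components. Fan and Gu (2024) fit neural networks to estimated factors, and Nunes (2026) studies equal-weight limits of large libraries of trading signals. These papers do not determine the approximation error of averaged marginal portfolios. It is classical that sums of *freely chosen* ridge functions are dense (Pinkus, 2015). Here each ridge function is vector-valued and is fixed by an optimisation problem, and only its scalar multiplier is free.

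Section 2 sets out the model, and Section 3 states the main results. Section 4 treats the data-driven choice of weights, Section 5 gives examples, and Section 6 concludes. Appendix A lists the assumptions and Appendix B contains the proofs.

## 2 Averaging marginal portfolios in a factor model

There are $n=p+1$ assets with gross returns $\mathbf R=(R_1,\dots,R_n)^\top$. The last is a reference asset and the other $p$ are called risky. Put $\mathbf R^*=(R_1-R_n,\dots,R_p-R_n)^\top$. By the budget constraint, a portfolio is a vector $w\in\mathbb R^p$, and its wealth is $R_n+w^\top\mathbf R^*$. We omit time subscripts until Section 4.

The conditioning variables are
$$X_j=\lambda_j^\top F+e_j,\qquad j=1,2,\dots,\tag{2.1}$$
where $F\in\mathbb R^d$ is latent. The errors are mutually independent, are independent of $(F,\mathbf R)$, and have densities $q_j$. We call $(\lambda_j,q_j)$ the *type* of $X_j$. For a utility function $u$, let
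$$U(w,f)=\mathsf E[u(R_n+w^\top\mathbf R^*)\mid F=f],\qquad g(w,f)=\partial_wU(w,f).$$
Let $w^*(f)$, $w_j(x)$ and $w_0$ maximise $U(w,f)$, $\mathsf E[U(w,F)\mid X_j=x]$ and $\mathsf E U(w,F)$, respectively. The averaged portfolio is
$$w_{\mathbf a}(\mathbf X)=\sum_{j=1}^Ja_jw_j(X_j),\qquad a_j\in\mathbb R,\quad\sum_{j=1}^Ja_j=1.\tag{2.2}$$
A policy $w$ has expected utility $V(w)=\mathsf EU(w,F)$, and no policy based on $\mathbf X$ does better than $w^*(F)$. We call averaging *efficient* if
$$\inf_{\mathbf a}\mathsf E|w_{\mathbf a}(\mathbf X)-w^*(F)|\to0\quad\text{as }J\to\infty.$$

By the *benchmark* we mean the model
$$F\sim\mathsf N(0,I_d),\qquad U(w,f)=w^\top w^*(f)-\tfrac12|w|^2,\qquad \mathsf E|w^*(F)|^2<\infty.\tag{2.3}$$
After a linear change of asset units, this is the mean-variance criterion with a constant risk matrix and arbitrary square-integrable expected excess returns. Here $w_j(X_j)=\mathsf E[w^*\mid X_j]$ and $w_0=\mathsf Ew^*$. The smallest utility loss of (2.2) is half of
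$$L_J=\inf_{\mathbf a}\mathsf E|w_{\mathbf a}(\mathbf X)-w^*(F)|^2.$$
The sequence $L_J$ decreases to a limit $L_\infty$.

A *form* is a homogeneous polynomial on $\mathbb R^d$. We identify forms of degree $k$ with symmetric tensors and use the Euclidean inner product of tensors. They make up a space of dimension $N_k=\binom{d+k-1}{k}$. For Gaussian $F$, a square-integrable $h=h(F)\in\mathbb R^p$ determines $p$-tuples $h_k$ of forms of degree $k$ through
$$\mathsf E\big[h\,e^{\lambda^\top F-|\lambda|^2/2}\big]=\sum_{k\ge0}h_k(\lambda)/\sqrt{k!}.\tag{2.4}$$
The map $h\mapsto(h_k)$ is an isometry onto the square-summable sequences. This is the Wiener chaos decomposition (Janson, 1997). Let $m_k$ denote the forms of $w^*-w_0$, and define
$$\mathcal S_k=\{h_k:\ h_k(\lambda)^\top m_k(\lambda)=0\text{ for all }\lambda\}.$$
In algebra, the elements of $\mathcal S_k$ are called *syzygies* of $m_k$. Let $\Pi_k$ be the orthogonal projection on $\mathcal S_k$.

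## 3 Theory for a large number of conditioning variables

We begin with the benchmark and Gaussian errors. Rescaling $X_j$ does not change $w_j(X_j)$, so unit error variance is only a normalisation.

**THEOREM 3.1.** *Consider the benchmark with $\mathsf N(0,1)$ errors, and suppose that Assumption 1 in Appendix A holds. Then*
$$L_\infty=\sum_{k\ge2}\|\Pi_km_k\|^2.\tag{3.1}$$
*If, in addition, $w^*$ is a polynomial and every non-empty open subset of $\Lambda$ contains a fraction of $\lambda_1,\dots,\lambda_J$ with positive lower limit, then $L_J=L_\infty+O(1/J)$.*

Linear policies are therefore always recovered. So is every policy with $p=1$, because a product of non-zero polynomials is non-zero. Giving each asset its own weights would thus remove the loss, and (3.1) is exactly the cost of sharing weights across assets. The next theorem says when this cost is incurred.

**THEOREM 3.2.** *In the setting of (3.1), let $d\ge2$ and $D\ge2$. There is an integer $p^*=p^*(d,D)$ such that, for Lebesgue almost every polynomial map $w^*:\mathbb R^d\to\mathbb R^p$ of degree at most $D$,*
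$$L_\infty=0\ \text{ if }p\le p^*,\qquad L_\infty>0\ \text{ if }p>p^*.$$
*For every $D$, we have $p^*=d$ when $2\le d\le5$, and in general*
$$\max\Big\{d,\binom{\lfloor d/4\rfloor+1}{2}\Big\}\le p^*<\frac{(d+2)(d+3)}6.\tag{3.2}$$

With three factors, for example, averaging generically handles three risky assets and fails for four. The proof identifies $p^*$ in terms of ideals generated by generic forms. Its exact value for all $d$ is a case of the problem of Fröberg (1985), which we do not solve; see also Fröberg, Ottaviani and Shapiro (2012).

We next determine how large the loss can be.

**THEOREM 3.3.** *Let $d\ge2$, $D\ge2$ and $\kappa=\binom{D-1+d/2}{\lfloor D/2\rfloor}$.*

*(i) In the setting of (3.1), for every $p$ and every polynomial $w^*$ of degree at most $D$,*
$$L_\infty\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\mathsf E|w^*-w_0|^2.\tag{3.3}$$

*(ii) In the benchmark, there exist $p$ and a polynomial $w^*$ of degree $D$ for which $L_J$ is at least the right side of (3.3), for every $J$, all loadings and all error densities.*

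The worst-case share of the timing gain $V(w^*)-V(w_0)$ that averaging retains is thus $4\kappa/(1+\kappa)^2$. For $D=2$ this is $8(d+2)/(d+4)^2$, which tends to zero as $d$ grows.

We now allow general utility functions and factor laws, and let the errors differ in shape. Define the forms
$$G_k(\lambda)=\mathsf E\big[g(w_0,F)(\lambda^\top F)^k\big]\in\mathbb R^p,\qquad k\ge1.$$
They measure how the factors predict the Euler residuals of the static portfolio. Consider the following condition.

**(C)** The $p\times p$ minors of $[G_1(\lambda),G_2(\lambda),\dots]$ are not all zero and have no common non-constant polynomial factor.

For $d\ge2$, condition (C) holds whenever the coefficients of $G_1,\dots,G_{2p}$ avoid a proper algebraic set. To see this, restrict the minors on columns $1,\dots,p$ and $p+1,\dots,2p$ to the first coordinate plane. They are coprime if their resultant there is non-zero. The resultant is a polynomial in the coefficients, and it is non-zero when the two blocks are diagonal with powers of the first and second coordinate, respectively.

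**THEOREM 3.4.** *Suppose that Assumption 2 in Appendix A holds.*

*(i) Under Assumption 3, averaging is efficient in each of the following cases:*

- *(a) $p$ is arbitrary and (C) holds;*
- *(b) $p$ is arbitrary and $w^*(F)$ is a function of one index $\beta^\top F$;*
- *(c) $p=1$.*

*(ii) In the benchmark, (C) implies $L_\infty=0$ for every $p$.*

Case (b) covers one-factor models and models with countably many regimes. No observed variable needs to have a loading near $\beta$. Example 5.2 shows that efficiency can fail with $p=2$ when none of (a)–(c) holds.

Theorems 3.2 and 3.4(ii) together reveal a discontinuity. Take $p>p^*(d,D)$ and $D\ge2p$, which (3.2) permits. For almost every polynomial policy of degree $D$, the limiting loss is positive with Gaussian errors. It is zero under Assumption 2, even if every error density is within a factor $1\pm\epsilon$ of the Gaussian density.

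## 4 Data-driven weight choice

Suppose that we observe $(X_{1,t-1},\dots,X_{J,t-1},\mathbf R_t)$ for $t=1,\dots,T$. Let $\mathcal K$ and $I$ be the position set and wealth interval in Assumption 3. Let $\tilde u$ equal $u$ on $I$ and continue along its tangent lines outside $I$.

First, let $\widehat w_j(x)$ maximise
$$\sum_{t\le T/3}u(R_{nt}+w^\top\mathbf R_t^*)\,K\Big(\frac{X_{j,t-1}-x}{b}\Big)$$
over $w\in\mathcal K$, where $K$ is a kernel and $b$ a bandwidth. Next, let $\widehat{\mathbf a}$ maximise the concave function
$$\sum_{t>2T/3}\tilde u\Big(R_{nt}+\sum_{j=1}^Ja_j\widehat w_j(X_{j,t-1})^\top\mathbf R_t^*\Big)$$
subject to $\sum_ja_j=1$ and $\sum_j|a_j|\le M_T$. Ties are broken measurably. Finally, let $\widehat w(\mathbf x)$ be the projection of $\sum_j\widehat a_j\widehat w_j(x_j)$ on $\mathcal K$.

**THEOREM 4.1.** *Suppose that Assumptions 3 and 4 hold and that averaging is efficient, for instance by Theorem 3.4(i). Then $V(\widehat w)\to V(w^*)$ in probability, where $V$ is evaluated on an independent observation.*

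The procedure uses only one-dimensional smoothing. It does not require the factors, the loadings or $d$, and $J$ may be nearly exponential in $T$.

## 5 Examples

**EXAMPLE 5.1.** In the setting of (3.1), let $d=2$. Each of the policies $F_1^2-1$ and $F_1F_2$ is recovered on its own. Now let them be the optimal holdings of two assets, so that $m_2(x,y)=\sqrt2\,(x^2,xy)$. The space $\mathcal S_2$ has the orthogonal basis $(xy,-x^2)$ and $(y^2,-xy)$. Formula (3.1) gives $L_\infty=1/3$, while $\mathsf E|w^*|^2=3$. Averaging retains $8/9$ of the timing gain, which is the worst case for $d=D=2$.

**EXAMPLE 5.2.** Let $F$ have density proportional to $1-|f|^2$ on the unit disc, and put
$$\pi_1=\tfrac32\big(|F|^2-\tfrac13\big),\qquad\pi_2=F_1^2-F_2^2,\qquad\pi_3=2F_1F_2.$$
These functions are centred and orthogonal, with variances $1/8$, $1/12$ and $1/12$. For $S=F_1\cos\alpha+F_2\sin\alpha$, the transverse coordinate has conditional mean zero and variance $(1-S^2)/5$. Hence
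$$\mathsf E[(\pi_1,\pi_2,\pi_3)\mid S]=(1,\cos2\alpha,\sin2\alpha)(6S^2-1)/5.$$
For small $\epsilon>0$, quadratic utility and suitable bounded returns give $g(w,F)=w^*-w$ with $w^*=\epsilon(\pi_1+\pi_2,\pi_3)$, and Assumption 3 holds.

Let $h=(\pi_1-\pi_2,-\pi_3)$. The vectors $(1+\cos2\alpha,\sin2\alpha)$ and $(1-\cos2\alpha,-\sin2\alpha)$ are orthogonal, so $\mathsf E[h^\top w_j(X_j)]=0$ for every type. However, $\mathsf E[h^\top w^*]=-\epsilon/24$. Since $h$ is bounded, averaging is not efficient for any loadings or error densities.

## 6 Conclusions and extensions

In the Gaussian benchmark, additivity costs nothing in the limit, while sharing weights across assets leads to a threshold of order $d^2$. Variation in the shapes of the errors removes the threshold under condition (C), and gives efficiency for general analytic utility.

Two questions remain open. Theorem 3.4 gives no rate, and the weights it requires may be very large. Its heterogeneity assumption is also infinite-dimensional, and it would be useful to know how many distinct error shapes suffice for $p$ assets.

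## A Assumptions

A *limit point* is the limit of a subsequence. Types converge in $\mathbb R^d\times L^1(\mathbb R)$.

**ASSUMPTION 1.** Every point of some non-empty open set $\Lambda\subset\mathbb R^d$ is a limit point of $(\lambda_j)$.

**ASSUMPTION 2.** There are a non-empty open set $\Lambda$ and a positive density $q_0$ with the following property. For every $\lambda\in\Lambda$, every non-negative $\psi\in C_c^\infty(\mathbb R)$ and all sufficiently small $\tau>0$, the pair $(\lambda,q)$ with $q\propto q_0(1+\tau\psi)$ is a limit point of the types.

**ASSUMPTION 3.** (i) $\mathsf Ee^{t|F|}<\infty$ for all $t$, the returns are bounded, and $\mathsf E[\mathbf R^*\mathbf R^{*\top}\mid F=f]\succeq cI_p$ for some $c>0$ and all $f$.

(ii) There is a compact convex $\mathcal K\subset\mathbb R^p$ such that the wealth of every $w\in\mathcal K$ lies in a compact interval $I$. The utility is concave, and on a neighbourhood of $I$ it is real analytic with $\ddot u<0$.

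(iii) As $\nu$ ranges over the probability laws on the support of $F$, the maximiser of $\int U(w,f)\nu(df)$ over $\mathcal K$ stays in a compact subset of the interior of $\mathcal K$.

**ASSUMPTION 4.** The process $(F_{t-1},(X_{j,t-1})_{j\ge1},\mathbf R_t)$ is strictly stationary, has the marginal law of Section 2, and is geometrically $\beta$-mixing. The kernel is a bounded density with compact support. Moreover, $b\to0$, $Tb^2\to\infty$, $J\to\infty$, $M_T\to\infty$ and $M_T^2\log J\log T=o(T)$.

Assumption 2 does not require any variable to be precise. It holds almost surely if the types are drawn independently from a law with full support on $\Lambda\times\{q:|q/q_0-1|<\epsilon\}$, for any $\epsilon>0$. It is also compatible with bounds on any finite number of derivatives of $q_j/q_0$. Assumption 3(ii) covers CRRA, CARA and quadratic utility. Assumption 3(iii) ensures that the Euler equations have interior solutions.

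## B Proofs of the theoretical results

Throughout, $C$ is a generic constant, and $L^s$ refers to functions of $F$. For $\ell\ge0$ with $0<\mathsf E\ell<\infty$, let $w(\ell)$ maximise $\mathsf E[\ell\,U(w,F)]$. Given $h=h(F)\in\mathbb R^p$ and $\lambda$, put $S=-\lambda^\top F$ and
$$\Psi(\ell)=\mathsf E[\ell h]^\top\{w(\ell)-w_0\},\qquad\Psi(0)=0,\qquad B_\lambda(r)=\int\Psi\big(r(x+S)\big)\,dx.$$
Both functionals are positively homogeneous of degree one. Write $\Phi_{\lambda,q}=\mathsf E[w_j(X_j)\mid F]$ for a variable of type $(\lambda,q)$. Bayes' formula gives $w_j(x)=w(q(x+S))$, so
$$\mathsf E[h^\top(\Phi_{\lambda,q}-w_0)]=B_\lambda(q).\tag{B.1}$$

**LEMMA B.1.** *Let Assumption 3 hold and $|h|\le1$. There are $\delta,C>0$ such that, around every non-zero $\ell\ge0$, the maps $w(\cdot)$ and $\Psi$ extend holomorphically to the complex ball $\|\ell'-\ell\|_1<\delta\mathsf E\ell$, where $|\Psi|\le C\mathsf E\ell$. For $\ell,\ell'\ge0$ and $|\phi|\le\ell$,*
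$$|\Psi(\ell)-\Psi(\ell')|\le C\|\ell-\ell'\|_1,\qquad|\Delta(\ell,\phi)|\le C\|\phi\|_1^2/\mathsf E\ell,\tag{B.2}$$
*where $\Delta(\ell,\phi)=\Psi(\ell+\phi)+\Psi(\ell-\phi)-2\Psi(\ell)$.*

**PROOF.** By homogeneity, take $\mathsf E\ell=1$. The functions $g(\cdot,f)$ are holomorphic and uniformly bounded on a fixed complex neighbourhood of $\mathcal K$. The Hessian $\mathcal H(\ell)=\mathsf E[\ell\,\partial_wg(w(\ell),F)]$ is uniformly negative definite. For $\|\ell'-\ell\|_1<\delta$, the map
$$w\mapsto w-\mathcal H(\ell)^{-1}\mathsf E[\ell'g(w,F)]$$
is therefore a contraction of a small complex ball around $w(\ell)$, with constants independent of $\ell$. Its iterates are holomorphic in $\ell'$, and so is the fixed point. For $\ell'\ge0$ the fixed point is real and lies in $\mathcal K$, so it equals $w(\ell')$.

Cauchy's estimates give (B.2) for increments of norm at most $\delta/2$. For larger increments, use $|\Psi(\ell')|\le C\mathsf E\ell'$. ∎

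**LEMMA B.2.** *Let $s=1$ under Assumption 3, and $s=2$ in the benchmark. Then $\Phi_{\lambda,q}$ is continuous in the type as an element of $L^s$. Let $\mathcal T$ be a non-empty set of limit types and let $v\in L^s$. Suppose that $\mathsf E[h^\top(v-w_0)]=c_0$ whenever $h$ belongs to the dual of $L^s$ and $B_\lambda(q)$ equals a constant $c_0$ on $\mathcal T$. Then $v$ is an $L^s$-limit of portfolios (2.2).*

**PROOF.** By continuity of translations,
$$\int\mathsf E|q(x-\lambda^\top F)-q'(x-\lambda'^\top F)|\,dx\to0\quad\text{as }(\lambda',q')\to(\lambda,q).$$
Continuity for $s=1$ now follows from (B.1) and (B.2). In the benchmark,
$$\Psi(\ell)=\mathsf E[\ell h]^\top\mathsf E[\ell(w^*-w_0)]/\mathsf E\ell.\tag{B.3}$$
For bounded $w^*$ and $|h|\le1$, this is uniformly Lipschitz in $L^1$. Thus $\Phi_{\lambda,q}$ is continuous in $L^1$ and, being bounded, in $L^2$. The map $w^*\mapsto\Phi_{\lambda,q}$ is an $L^2$-contraction, so continuity extends to all $w^*\in L^2$.

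Given a limit type, average $w_j(X_j)$ over the first $N$ indices of a subsequence converging to it. The terms are conditionally independent given $F$ and have bounded second moments. Their average therefore converges to $\Phi_{\lambda,q}$ in $L^s$. The limits of portfolios (2.2) form a closed affine set, which consequently contains the closed affine hull of these functions. By the Hahn–Banach theorem, the hypothesis says exactly that $v$ lies in this hull. ∎

**LEMMA B.3.** *For $k\ge0$, let $E_k\in\mathbb R^p$ and $P_k\in\mathbb R$ be forms of degree $k$. Suppose that the $p\times p$ minors of $[E_0,E_1,\dots]$ are not all zero and have no common non-constant factor. Suppose also that, for each $\lambda$ in a non-empty open set, some $\mu(\lambda)$ satisfies $P_k(\lambda)=\mu(\lambda)^\top E_k(\lambda)$ for all $k$. Then there is a constant $\mu$ with $P_k\equiv\mu^\top E_k$ for all $k$.*

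**PROOF.** Apply Cramer's rule with one non-zero minor. On a non-empty open set, $\mu$ agrees with a rational function that is homogeneous of degree zero. All the equations then hold as identities of rational functions. By Cramer's rule again, every minor times $\mu$ is a polynomial. The reduced denominator of each coordinate of $\mu$ divides all the minors and is therefore constant. So $\mu$ is a polynomial of degree zero. ∎

**PROOF OF THEOREM 3.1.** Let $H_k$ be the orthonormal Hermite polynomials. For a variable $X$ with loading $\lambda$, put $Z=X/\sqrt{1+|\lambda|^2}$ and $\rho=\lambda/\sqrt{1+|\lambda|^2}$. Since
$$\mathsf E[e^{tZ-t^2/2}\mid F]=e^{t\rho^\top F-t^2|\rho|^2/2},$$
(2.4) gives $\mathsf E[hH_k(Z)]=h_k(\rho)$. By Parseval's identity,
$$B_\lambda(q)=\sum_{k\ge1}h_k(\rho)^\top m_k(\rho).$$
The $k$th term is a form of degree $2k$, bounded by $\|h_k\|\|m_k\||\rho|^{2k}$ even for complex $\rho$. The series is thus analytic on the unit ball. It is constant on a non-empty open set if and only if $h_k\in\mathcal S_k$ for all $k\ge1$, and then it vanishes everywhere.

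It follows that the closed affine hull of $\{\Phi_{\lambda,q}:\lambda\in\Lambda\}$ is
$$\mathcal A=\{v:\mathsf Ev=w_0,\ v_k\perp\mathcal S_k\text{ for all }k\ge1\},$$
and that $\mathcal A$ contains $\Phi_{\lambda,q}$ for every $\lambda$. Lemma B.2 gives $L_\infty\le\operatorname{dist}^2(w^*,\mathcal A)$. The reverse inequality follows from Jensen's inequality, because $\mathsf E[w_{\mathbf a}\mid F]\in\mathcal A$. Finally, $\langle h_1,m_1\rangle$ is the trace of the quadratic form $h_1^\top m_1$, so $\Pi_1m_1=0$. This proves (3.1).

If $w^*$ is a polynomial, $\mathcal A$ is finite-dimensional. Choose points of $\Lambda$ whose functions $\Phi$ form an affine basis of $\mathcal A$, and take small disjoint balls around them. Average $w_j(X_j)$ over the $j\le J$ with loadings in each ball. The conditional means of these averages lie in $\mathcal A$ and are close to the basis. The projection of $w^*$ on $\mathcal A$ is therefore an affine combination of them with bounded coefficients. Each average has expected conditional variance $O(1/J)$, which gives the rate. ∎

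**PROOF OF THEOREM 3.2.** Fix $k\ge2$. In this proof, $m=(m^1,\dots,m^p)$ and $h=(h^1,\dots,h^p)$ are tuples of forms of degree $k$, and $\mathsf M_m$ is the linear map $h\mapsto\sum_ih^im^i$. Call $m$ *recovered* if $m\perp\ker\mathsf M_m$. Call it *good* if its entries are linearly independent and every element of $\ker\mathsf M_m$ equals $Am$ for a constant antisymmetric matrix $A$.

Good tuples are recovered, since $\langle Am,m\rangle=0$. Both properties pass to subtuples, by extending a syzygy with zeros. Let $p_k$ be the largest length of a good tuple. A basis of all forms is not good, because of the symmetric relation $x^k\cdot x^{k-2}y^2=(x^{k-1}y)^2$. Thus $p_k<N_k$.

*Step 1: $p\le p_k$.* An independent tuple has $\operatorname{rank}\mathsf M_m\le pN_k-\binom p2$, with equality exactly when it is good. Goodness is therefore expressed by the non-vanishing of minors. It holds for one tuple, and hence for almost all.

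*Step 2: a spanning fact.* We claim that the functions $(x^\top Qy)^k$, with $Q$ symmetric, span all polynomials of bidegree $(k,k)$ that are symmetric in $x,y\in\mathbb R^d$. This is classical invariant theory, and we include the short argument.

By polarisation, the span contains every product of $k$ symmetric bilinear forms. Write a monomial of bidegree $(k,k)$ as a product of $k$ bilinear forms, and split each into symmetric and antisymmetric parts. After symmetrising in $x,y$, only terms with an even number of antisymmetric factors remain. These factors can be removed in pairs, because
$$(x_ay_b-x_by_a)(x_cy_e-x_ey_c)=s_{ae}s_{bc}-s_{ac}s_{be},\qquad s_{ab}=x_ay_b+x_by_a.$$

*Step 3: $p>p_k$.* We show that the recovered tuples form a null set. By Fubini's theorem, it suffices to take $p=p_k+1\le N_k$. Let $\mathcal O$ be the set of independent tuples at which $\mathsf M_m$ has maximal rank. It has full measure and is invariant under invertible linear substitutions of the variables.

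A tuple in $\mathcal O$ is recovered exactly when appending the row $h\mapsto\langle h,m\rangle$ to $\mathsf M_m$ does not raise the rank. This is a system of polynomial equations in $m$. If it holds on a set of positive measure, it holds throughout $\mathcal O$.

Suppose that this happens, and take $m\in\mathcal O$ and $h\in\ker\mathsf M_m$. For every invertible $P$, the tuple $h\circ P$ is a syzygy of $m\circ P\in\mathcal O$. Hence
$$\sum_i\langle h^i,Q^{\otimes k}m^i\rangle=0$$
for $Q=PP^\top$. The left side is a polynomial in $Q$, so it vanishes for all symmetric $Q$. By Step 2, the tensor $\sum_ih^i\otimes m^i$ is antisymmetric under exchange of its two factors. Since the $m^i$ are independent, $h=Am$ with $A$ antisymmetric. Thus $m$ is good, contradicting $p>p_k$.

By (3.1), the zero-one law holds with $p^*=\min_{2\le k\le D}p_k$.

*Step 4: upper bounds.* A good tuple of quadratic forms satisfies $p\le N_2$ and
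$$pN_2-\binom p2\le N_4.$$
Therefore $p<2N_4/N_2=(d+2)(d+3)/6$. For $p=d+1$ and $d=2,3,4,5$, the left side of the display is $6,18,40,75$, whereas $N_4=5,15,35,70$. So $p_2\le d$ in these cases.

*Step 5: lower bounds.* The $k$th powers of the $d$ coordinates form a good tuple. Indeed, a monomial of degree $2k$ that is divisible by two of them equals their product. Hence $p_k\ge d$.

Now split the variables into four groups $x^{(1)},\dots,x^{(4)}$, each of size at least $r=\lfloor d/4\rfloor$. For $\alpha=(a,b)$ with $1\le a\le b\le r$, define
$$\pi_\alpha(y)=y_a^{\lceil k/2\rceil}y_b^{\lfloor k/2\rfloor},\qquad m^\alpha=\sum_{c=1}^4\pi_\alpha(x^{(c)}).$$
These $\binom{r+1}2$ forms are independent. The least common multiple of two distinct monomials $\pi_\alpha$ has degree at least $k+\lfloor k/2\rfloor$. Grade polynomials by their degrees in the four groups modulo $k$. Each $m^\alpha$ has class zero, so we may examine a syzygy $h$ one class at a time.

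In a non-zero class, $h$ has a single multidegree $(i_1,\dots,i_4)$ with sum $k$. The four sums $\sum_\alpha\pi_\alpha(x^{(c)})h^\alpha$ have different multidegrees, so each vanishes. Choose $c$ with $i_c\le k/4<\lfloor k/2\rfloor$. For this $c$, the terms with different $\alpha$ share no monomial. Hence $h=0$.

In class zero, $h^\alpha=\sum_ch^{\alpha c}(x^{(c)})$. For $c\ne c'$, the part of bidegree $(k,k)$ in these two groups gives
$$\sum_\alpha\big\{\pi_\alpha(x^{(c)})h^{\alpha c'}(x^{(c')})+\pi_\alpha(x^{(c')})h^{\alpha c}(x^{(c)})\big\}=0.$$
Comparing coefficients yields $h^{\alpha c}=\sum_\beta A^c_{\alpha\beta}\pi_\beta$ with $A^{c'}=-(A^c)^\top$. As there are at least three groups, all the $A^c$ are equal and antisymmetric. The tuple is therefore good, which completes (3.2). ∎

**PROOF OF THEOREM 3.3.** Let $\mathcal C_k$ be the span of the operators $f\mapsto f(\theta)(\theta^\top\cdot)^k$, $|\theta|=1$, on forms of degree $k$. They act on tuples entrywise. For $\mathsf C\in\mathcal C_k$ we have $\mathsf Cm_k\perp\mathcal S_k$, since $\langle f,(\theta^\top\cdot)^k\rangle=f(\theta)$.

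Let $\mathsf C_0\in\mathcal C_k$ be the average of these operators under the uniform law $\sigma$ on the sphere. For a harmonic form $Y$ of degree $l$, the Funk–Hecke formula (Dai and Xu, 2013) gives
$$\int e^{\lambda^\top\theta}Y(\theta)\sigma(d\theta)=Y(\lambda)\sum_{i\ge0}\frac{\Gamma(d/2)\,|\lambda|^{2i}}{2^{l+2i}\,i!\,\Gamma(l+i+d/2)}.$$
Thus $\mathsf C_0$ acts on the forms $|\lambda|^{2i}Y$ with $l=k-2i$ by the eigenvalue
$$\gamma_i=\frac{k!\,\Gamma(d/2)}{2^k\,i!\,\Gamma(k-i+d/2)},\qquad0\le i\le\lfloor k/2\rfloor.$$
These eigenspaces exhaust the forms of degree $k$, and $\gamma_i$ increases with $i$. The ratio of the extreme eigenvalues is
$$\kappa_k=\gamma_+/\gamma_-=\binom{k-1+d/2}{\lfloor k/2\rfloor},$$
which increases with $k$. Taking $\mathsf C=2\mathsf C_0/(\gamma_++\gamma_-)$ gives
$$\|\Pi_km_k\|\le\|m_k-\mathsf Cm_k\|\le\frac{\kappa_k-1}{\kappa_k+1}\|m_k\|.$$
Together with (3.1), this proves (i).

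For (ii), let $w_0=0$ and let $m_D$ be the only non-zero tuple. Its entries are orthonormal bases of the two extreme eigenspaces, rescaled to have total squared norms $1/\gamma_+$ and $1/\gamma_-$.

For a loading in the unit direction $\theta$, we have $\mathsf E[w^*\mid\theta^\top F]=m_D(\theta)H_D(\theta^\top F)$. Whatever the error density, $\Phi_{\lambda,q}$ is then $m_D(\theta)$ times a scalar function of $\theta^\top F$. The $D$th form of $\mathsf E[w_{\mathbf a}\mid F]$ is therefore $\mathsf Cm_D$ for some $\mathsf C\in\mathcal C_D$, and
$$L_J\ge\min_{\mathsf C\in\mathcal C_D}\|m_D-\mathsf Cm_D\|^2.$$
This objective is convex and is unchanged when $\mathsf C$ is conjugated by a rotation. Averaging over rotations shows that a multiple of $\mathsf C_0$ is optimal. The minimum is
$$\frac1{\gamma_+}+\frac1{\gamma_-}-\frac4{\gamma_++\gamma_-}=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\|m_D\|^2.\qquad∎$$

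**PROOF OF THEOREM 3.4(i).** Let $h$ be bounded, with $B_\lambda(q)=c_0$ for all limit types. By Lemma B.2, it suffices to show that $c_0=0$ and $\mathsf E[h^\top(w^*-w_0)]=0$.

*Step 1: extension to all error densities.* Fix $\lambda\in\Lambda$ and a non-negative $\psi\in C_c^\infty$. Put $r_\tau=q_0(1+\tau\psi)$. By Assumption 2 and homogeneity, $B_\lambda(r_\tau)=c_0\int r_\tau$ for small $\tau>0$.

For $\tau\ge0$ and complex $\tau'$, we have $|r_{\tau'}-r_\tau|\le|\tau'-\tau|\|\psi\|_\infty r_\tau$. By Lemma B.1, the integrand of $B_\lambda(r_{\tau'})$ is holomorphic on a disc around $\tau$ that does not depend on $x$. It is bounded there by the integrable function $C\mathsf Er_\tau(x+S)$. The identity therefore holds for all $\tau>0$.

Divide by $\tau$ and let $\tau\to\infty$. The functions $q_0\psi$ are dense among non-negative integrable functions, and $B_\lambda$ is continuous by (B.2). Hence
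$$B_\lambda(r)=c_0\int r\qquad\text{for all non-negative }r\in L^1(\mathbb R).\tag{B.4}$$

*Step 2: isolating one value of the signal.* Take non-negative $\ell_1,\ell_2\in C_c(\mathbb R)$, and put $\bar\ell=(\ell_1+\ell_2)/2$ and $\phi=(\ell_1-\ell_2)/2$. Taking second differences in (B.4) gives, for every integrable $\omega\ge0$,
$$\int\Delta\big((\bar\ell+\omega)(x+S),\,\phi(x+S)\big)\,dx=0.$$
By (B.2), the integrand is bounded by $C\mathsf E|\phi(x+S)|$, which is integrable and does not involve $\omega$. By truncation and dominated convergence, the identity extends to
$$\omega_t(y)=e^{-t\epsilon}\Big(\frac{e^{ty}}{\mathsf Ee^{tS}}+\frac{e^{-ty}}{\mathsf Ee^{-tS}}\Big),\qquad t,\epsilon>0.$$
We have $\mathsf E\omega_t(x+S)=2e^{-t\epsilon}\cosh(tx)$. As $t\to\infty$, this tends to zero for $|x|<\epsilon$ and to infinity for $|x|>\epsilon$. Using the first bound of (B.2) in the former region and the second in the latter, we obtain
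$$\int_{-\epsilon}^{\epsilon}\Delta\big(\bar\ell(x+S),\phi(x+S)\big)\,dx=0.$$
The integrand is continuous, so it vanishes at $x=0$. By density and homogeneity, $\Psi$ is additive on the non-negative integrable functions of $S$.

Consequently $\Psi(\ell)=\{\Psi(1+\tau\ell)-\Psi(1)\}/\tau$ for every $\tau>0$. Implicit differentiation of the Euler equation shows that the derivative of $w(\cdot)$ at $\ell$ in the direction $\phi$ is $-\mathcal H(\ell)^{-1}\mathsf E[\phi\,g(w(\ell),F)]$. Letting $\tau\to0$, we find
$$\Psi(\ell)=-\mu_0^\top\mathsf E[\ell\,g(w_0,F)],\qquad\mu_0=\mathcal H(1)^{-1}\mathsf Eh,\tag{B.5}$$
for every non-negative integrable function $\ell$ of $\lambda^\top F$. Integrating (B.5) with $\ell=q_0(x+S)$ gives $c_0=-\mu_0^\top\mathsf Eg(w_0,F)=0$.

*Step 3: extension to all loadings.* Let $r$ be a positive trigonometric polynomial of any period. By Assumption 3(i), the map $\lambda\mapsto r(\lambda^\top F)$ is analytic into $L^1$. Both sides of (B.5) are then analytic in $\lambda$, so they agree on all of $\mathbb R^d$. Such polynomials approximate every non-negative integrable function of $\lambda^\top F$. Hence (B.5) holds for every $\lambda$.

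*Step 4: case (b).* Suppose that (B.5) holds for the indicators of all events determined by $w^*(F)$. By Step 3, this is true in case (b). Partition $\mathcal K$ into finitely many cells of diameter at most $\epsilon$, and let $\Omega_i$ be the non-null events on which $w^*$ lies in a given cell.

For $v$ in that cell, $|g(v,F)|\le C\epsilon$ on $\Omega_i$. Strong concavity then gives $|w(1_{\Omega_i})-w^*|\le C\epsilon$ on $\Omega_i$. Therefore
$$\mathsf E[h^\top(w^*-w_0)]=\sum_i\Psi(1_{\Omega_i})+O(\epsilon)=-\mu_0^\top\mathsf Eg(w_0,F)+O(\epsilon)=O(\epsilon).$$
Letting $\epsilon\to0$ proves the claim.

*Step 5: cases (a) and (c).* We extend (B.5) to all bounded non-negative functions of $F$, after which Step 4 applies. Put
$$G_k(w,\lambda)=\mathsf E[g(w,F)(\lambda^\top F)^k],\qquad k\ge0.$$
By Assumption 3(i), a bounded function of $F$ that is orthogonal to all polynomials vanishes. In case (c), either $g(w_0,F)=0$, so that $w^*=w_0$ and (b) applies, or some $G_k(w_0,\cdot)$ is non-zero. In both cases we may therefore choose $\lambda_0$ at which the vectors $G_k(w_0,\lambda_0)$ span $\mathbb R^p$.

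By truncating powers, choose bounded continuous $\phi_1,\dots,\phi_p$ such that the matrix $\mathsf D(w,\lambda)$ with columns $\mathsf E[\phi_i(\lambda^\top F)g(w,F)]$ is invertible at $(w_0,\lambda_0)$. For $(w,\lambda)$ in a small product neighbourhood $\mathcal N\times\Lambda'$, set
$$\ell=1+\sum_iz_i\phi_i(\lambda^\top F),\qquad z=-\mathsf D(w,\lambda)^{-1}\mathsf Eg(w,F).$$
Then $\ell\ge1/2$ and $w(\ell)=w$. Differentiating (B.5) at this $\ell$ in a bounded direction $\phi=\phi(\lambda^\top F)$ gives
$$\mathsf E[\phi\,\xi_w]=\mu(w,\lambda)^\top\mathsf E[\phi\,g(w,F)],$$
where
$$\xi_w=h^\top(w-w_0)+\mu_0^\top g(w_0,F),\qquad\mu(w,\lambda)=\mathcal H(\ell)^{-1}\mathsf E[\ell h].$$
By dominated convergence, the identity also holds for $\phi=(\lambda^\top F)^k$, $k\ge0$.

After shrinking $\mathcal N$, the minors of $[G_0(w,\cdot),G_1(w,\cdot),\dots]$ are coprime for every $w\in\mathcal N\setminus\{w_0\}$. In case (c), this is because $G_0(w,\cdot)$ is a non-zero constant. In case (a), finitely many non-zero minors are already coprime at $w_0$. If they had common factors along a sequence $w\to w_0$, these factors would be forms of bounded degree. Normalising them and passing to a subsequence would produce a common factor at $w_0$.

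Lemma B.3 now gives a vector $\mu(w)$ such that $\xi_w-\mu(w)^\top g(w,F)$ is orthogonal to every $(\lambda^\top F)^k$, and hence to every polynomial. Thus
$$\xi_w=\mu(w)^\top g(w,F)\quad\text{a.s., for each }w\in\mathcal N,\tag{B.6}$$
where $\mu(w_0)=\mu_0$.

Finally, let $\ell\ge0$ be any bounded function of $F$. For small $\tau>0$, the portfolio $w=w(1+\tau\ell)$ lies in $\mathcal N$. Multiply (B.6) by $1+\tau\ell$ and take expectations. The right side vanishes by the Euler equation, which gives (B.5) for $1+\tau\ell$. By analyticity this holds for all $\tau>0$. Dividing by $\tau$ and letting $\tau\to\infty$ gives (B.5) for $\ell$. ∎

**PROOF OF THEOREM 3.4(ii).** Let $h\in L^2$ satisfy $B_\lambda(q)=c_0$ for all limit types, and put $m=w^*-w_0$. Since $\mathsf E\Phi_{\lambda,q}=\mathsf Ew^*=w_0$, we may assume $\mathsf Eh=0$. Let $Y=|h|^2+|m|^2$. By (B.3), $|\Psi(\ell')|\le C\mathsf E[\ell Y]$ for complex $\ell'$ with $|\ell'-\ell|\le\ell/2$. Using this bound and the continuity in Lemma B.2, Step 1 above again gives (B.4) for $\lambda\in\Lambda$.

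Let $r(y)=1+\sum_jz_je^{it_jy}$ be a finite real-valued sum with small coefficients. Apply (B.4) to $r1_{[-N,N]}$ and divide by $2N$. The region $|x|>N-\sqrt N$ contributes at most
$$CN^{-1}\mathsf E\big[Y\min(N,\sqrt N+|S|)\big]\to0.$$
On the remaining region, removing the truncation changes the integrand by $o(1)$ uniformly. The long-run mean of $x\mapsto\Psi(r(x+S))$ therefore equals $c_0$ times the mean of $r$. Taking $r=1$ gives $c_0=0$. For a fixed symmetric set of frequencies, the long-run mean is holomorphic in the coefficients. It vanishes for real-valued $r$, so it vanishes for all small complex $z_j$.

Define $\tilde h(t)=\sum_{k\ge1}(-it)^kh_k(\lambda)/\sqrt{k!}$, and define $\tilde m$ in the same way. With $y_j=z_je^{it_jx}\mathsf Ee^{it_jS}$, formulas (2.4) and (B.3) give
$$\Psi(r(x+S))=\frac{\big(\sum_jy_j\tilde h(t_j)\big)^\top\big(\sum_jy_j\tilde m(t_j)\big)}{1+\sum_jy_j}.$$
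Put $\Theta(s,t)=\tilde h(s)^\top\tilde m(t)+\tilde h(t)^\top\tilde m(s)$. The coefficient of $\prod_jz_j$ in the long-run mean shows that
$$\sum_{j\ne l}\Theta(t_j,t_l)=0\qquad\text{whenever }\sum_jt_j=0.$$

Apply this to two zero-sum lists and to their concatenation. We obtain $\sum_{j,l}\Theta(s_j,t_l)=0$, and taking equal lists gives $\sum_j\Theta(t_j,t_j)=0$. A continuous function that sums to zero over every zero-sum list is linear. The first identity therefore gives $\partial_s^2\partial_t^2\Theta=0$. The second gives $\Theta(t,t)=0$, because $\Theta(t,t)=O(t^2)$. As $\Theta$ is symmetric and vanishes on the axes, all its Taylor coefficients are zero:
$$h_k(\lambda)^\top m_l(\lambda)+h_l(\lambda)^\top m_k(\lambda)=0,\qquad k,l\ge1.\tag{B.7}$$

Each $G_k$ equals $\sqrt{k!}\,m_k$ plus constant multiples of $|\lambda|^{2i}m_{k-2i}$, $i\ge1$. Hence (C) also holds for $[m_1,m_2,\dots]$. At a point of $\Lambda$ where this matrix has rank $p$, choose $p$ independent columns and define $A(\lambda)$ by $h_k=A(\lambda)m_k$ on those columns. By (B.7), $A(\lambda)$ is antisymmetric and the same equation holds for every $k$. Lemma B.3, applied to each row, shows that $A$ is constant. Thus $h=Am$, so $h^\top m=0$, and Lemma B.2 completes the proof. ∎

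**PROOF OF THEOREM 4.1.** Fix $j$. For fixed $w$ and almost every $x$, the first-stage objective divided by $Tb/3$ has mean tending to $\mathsf E[q_j(x-\lambda_j^\top F)U(w,F)]$, by Lebesgue differentiation. Its variance is $O(1/(Tb^2))$, by summability of the mixing coefficients. Its Lipschitz constant in $w$ is bounded in probability, so the convergence is uniform on $\mathcal K$. The limit has a unique maximiser wherever $X_j$ has positive density. By bounded convergence, $\int|\widehat w_j-w_j|\,d\mathsf P_{X_j}\to0$ in probability.

Let $\tilde U$ and $\tilde V$ be defined from $\tilde u$. Split the last third of the sample into $s=\lceil C\log T\rceil$ subsequences with spacing $s$. Berbee's (1979) lemma replaces an observation by a copy independent of the past, with error probability at most the mixing coefficient. Each subsequence thus agrees, outside an event of probability $1/T$, with an i.i.d. sample that is independent of the first third.

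Condition on the first third. The variables $\widehat w_j^\top\mathbf R^*$ are uniformly bounded and $\tilde u$ is Lipschitz. Apply symmetrisation, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and the sub-Gaussian bound for a maximum of $2J$ averages. The expected supremum, over feasible $\mathbf a$, of the absolute difference between the empirical mean utility and $\tilde V$ is at most
$$CM_T\sqrt{s\log(2J)/T}+CM_T/T\to0.$$

Given $\epsilon>0$, efficiency provides a finitely supported $\mathbf a$ with $\mathsf E|w_{\mathbf a}-w^*|\le\epsilon$. It is feasible for large $T$. Writing $\bar w=\sum_j\widehat a_j\widehat w_j$, we obtain
$$\tilde V(\bar w)\ge V(w^*)-C\epsilon-o_P(1).$$
By strong concavity on $\mathcal K$, Assumption 3(iii) and concavity outside $\mathcal K$,
$$\tilde U(w^*(f),f)-\tilde U(w,f)\ge C^{-1}\min\{|w-w^*(f)|^2,1\}\qquad\text{for all }w\in\mathbb R^p.$$
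Hence $\bar w-w^*\to0$ in probability. Projection on $\mathcal K$ does not increase the distance to $w^*$, and $U$ is bounded and Lipschitz on $\mathcal K$. Therefore $V(\widehat w)\to V(w^*)$ in probability. ∎
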